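\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\Ob}{\overline{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pfbox}{\hfill\mbox{$\Box$}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{State Consensus for Discrete-time Multi-agent Systems: Persistence and Resonance in Time-varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider state consensus for discrete-time multi-agent systems (MASs) whose identical linear agents are reachable and have all eigenvalues on the unit circle. For neutrally stable agents over a balanced time-varying graph with bounded weights, consensus under the standard gain is shown to be equivalent to a finite rank condition on the edges of infinite total weight, provided that the eigenvalue ratios avoid a null set determined by the graph. Neither uniform connectivity nor a dwell time is assumed. The null set contains no root of unity, and it cannot be omitted. For the same graphs and agents with arbitrary Jordan blocks, we give a necessary and sufficient condition for exponential consensus by a static gain, with no small gain hypothesis, and we find the least dwell time under which uniform connectivity suffices. Exact conditions are also obtained for stationary ergodic graphs with bounded weights, which may be unbalanced if they do not resonate with the agents.
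\end{abstract}

\begin{IEEEkeywords}
Discrete-time multi-agent systems, state consensus, persistent graph, dwell time, random graph
\end{IEEEkeywords}

\section{Introduction}

Consensus of single integrators over time-varying graphs is well understood. Uniform connectivity is sufficient \cite{jlm,rb}, and for reciprocal or balanced interactions no uniformity is needed: consensus is decided by the connectivity of the persistent edges, those of infinite total weight \cite{mor,tn,ht}. For stationary ergodic graphs it is decided by the mean graph \cite{tj}. Less is known for higher order agents, whose inputs act in only some directions at each instant. Neutrally stable discrete-time agents are treated in \cite{sh,h2017} under uniform connectivity and a dwell time, and in \cite{lxsh} through a Krasovskii--LaSalle theorem for exponential stability. Unstable modes are admitted in \cite{lh}, which uses additional weight coefficients and a condition linking the spectral radius of the agent to an average radius of the network. In continuous time, weakly unstable agents are treated in \cite{wzf,clh} over undirected, uniformly connected graphs with a dwell time.

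The work closest to ours is that of Zhang, Chen and Gu \cite{zcg}, who drop the dwell time. Their Theorem 1 asserts that a neutrally stable MAS reaches consensus if and only if an observability gramian is positive on all windows of some fixed length. Their Theorem 2 gives a sufficient condition for a neutrally unstable MAS, consisting of an inequality along trajectories and a small gain inequality. We keep their model and assumptions, and improve both results.

Our main result, Theorem \ref{th1}, extends the persistent graph criterion from single integrators to neutrally stable agents. For each graph satisfying the assumption of \cite{zcg}, and for all agents whose eigenvalue ratios avoid a null set, consensus is equivalent to a finite rank test. If no ratio of distinct eigenvalues is a root of unity, the test asks only that the persistent edges form a connected graph. The weights may decay and the silent intervals may grow without bound. To our knowledge, no criterion of this kind has been available for such agents. It also corrects \cite[Theorem 1]{zcg}, which as stated fails in both directions (Example 1). Theorem \ref{th2} replaces the small gain condition by one that is necessary and sufficient for exponential consensus, with an explicit gain and no exceptional set. Theorem \ref{th3} treats stationary ergodic graphs, including unbalanced ones under a non-resonance condition.

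Several tools are adapted from earlier work. Induction on the number of constraints already visited is familiar from products of contractions \cite{aa}. Rescaling of Jordan chains is the basis of low gain feedback \cite{lin}, and it is used in \cite{cs} to stabilize continuous-time single-input systems under a scalar persistently exciting signal. The role of roots of unity in intermittent observation appears in \cite{ps}, and zeros of linear recurrences are used to study data losses in \cite{jkh}.

Section II formulates the problem. Sections III and IV treat neutrally stable and neutrally unstable MASs, Section V treats random graphs, and Section VI concludes. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $c$ is a positive constant that may change from line to line. For a stacked vector $v=\mbox{vec}\{v_1,\ldots,v_N\}$ we write $v_{ij}=v_i-v_j$. The subspace $\{v:\sum_iv_i=0\}$ is denoted by $\cD$, whatever the size of the blocks.

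\section{Problem Formulation}

Consider $N\geq2$ agents and the protocol
\begin{equation}\label{mas}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad
u_i(k)=-\mu F\sum_{j=1}^Na_{ij}(k)[x_i(k)-x_j(k)],
\end{equation}
where $x_i\in\R^n$, $u_i\in\R^m$, $a_{ij}(k)\geq0$ and $a_{ii}(k)=0$. Let $\cL(k)$ be the Laplacian. Let the columns of $\widehat V$ be an orthonormal basis of $1_N^\perp$, and put $\widehat\cL(k)=\widehat V'\cL(k)\widehat V$. The disagreement $\widehat x=(\widehat V'\otimes I)x$ obeys
\begin{equation}\label{red}
\widehat x(k+1)=[I\otimes A-\mu\widehat\cL(k)\otimes BF]\,\widehat x(k).
\end{equation}
\emph{Consensus} means that $\widehat x(k)\to0$ for every initial time and state. It is \emph{exponential} if, for some $c,\gamma>0$, all solutions satisfy $\|\widehat x(k)\|\leq ce^{-\gamma(k-k_0)}\|\widehat x(k_0)\|$ for $k\geq k_0\geq0$. We use the two assumptions of \cite{zcg}.

\vspace{2mm}
\noindent{\bf Assumption (A)}\ The pair $(A,B)$ is reachable, and every eigenvalue of $A$ has modulus one.

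\vspace{2mm}
\noindent{\bf Assumption (L)}\ For some $\overline\mu>\mu>0$ and all $k$, $\cL(k)+\cL(k)'\geq\overline\mu\,\cL(k)'\cL(k)$.
\vspace{2mm}

Replacing $(\cL,\mu)$ by $(\overline\mu\cL,\mu/\overline\mu)$, we take $\overline\mu=1$ and $0<\mu<1$. Then (L) says that $\|I-\cL\|\leq1$. Hence $a_{ij}\leq1$, $\|\cL\|\leq2$ and $\cL\cL'\leq\cL+\cL'$. Since $\cL+\cL'\geq0$ and $1_N'(\cL+\cL')1_N=0$, we have $\cL'1_N=0$, so the graph is balanced. Conversely, a balanced graph with degrees at most one satisfies (L), because $I-\cL$ is doubly stochastic. Under (L), system (\ref{red}) is the restriction of (\ref{mas}) to the invariant subspace $\cD$, and for symmetric $M$,
\begin{equation}\label{edge}
v'[(\cL+\cL')\otimes M]v=\sum_{i,j}a_{ij}\,v_{ij}'Mv_{ij}.
\end{equation}

Under (A), choose $W\in\R^{\nu\times n}$ of full row rank, whose rows have the same complex span as the left eigenvectors of $A$, such that
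\begin{equation}\label{core}
WA=UW,\qquad U'U=I,\qquad B_0:=WB,\qquad \|B_0\|\leq1.
\end{equation}
Suitably scaled real and imaginary parts of left eigenvectors give such a $W$. We call the reachable pair $(U,B_0)$ the \emph{core} of the agent. Put
\[
F_0=B_0'U,\qquad C(k)=F_0U^k,\qquad M(k)=C(k)'C(k).
\]
If each state is multiplied by $U^{-k}$, the MAS with data $(U,B_0,F_0)$ becomes
\begin{equation}\label{w}
w(k+1)=R(k)w(k),\qquad R(k)=I-\mu\cL(k)\otimes M(k).
\end{equation}
Under (L), its transition matrix on $\cD$ is denoted by $\Psi(l,k)$.

A \emph{ratio} is a quotient $\lambda/\tilde\lambda$ of two distinct eigenvalues of $A$. Let $p$ be the least positive integer such that $\zeta^p=1$ for every ratio $\zeta$ that is a root of unity. The agent is \emph{non-resonant} if $p=1$. Let $\sigma_\beta$ be the distinct eigenvalues of $U^p$, and $P_\beta$ the orthogonal projections onto their complex eigenspaces. For $\beta\neq\tilde\beta$, the quotient $\sigma_\beta/\sigma_{\tilde\beta}$ is the $p$th power of a ratio that is not a root of unity. Define
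\[
\Mb(k)=\sum_\beta P_\beta M(k)P_\beta .
\]
For $z\in\R^\nu$, integers $r,t$ and $y_\beta=C(r)P_\beta z$, we have
\begin{equation}\label{rec}
C(r+pt)z=\sum_\beta\sigma_\beta^ty_\beta,\qquad z'\Mb(r)z=\sum_\beta\|y_\beta\|^2 .
\end{equation}
The matrix $\Mb(k)$ is real and $p$-periodic, with $0\leq\Mb(k)\leq I$ and $M(k)\leq n\Mb(k)$. If $p=1$, it is constant, and positive definite by the PBH test.

\begin{definition}\label{defp}
A label is a triple $\alpha=(i,j,r)$ with $i\neq j$ and $0\leq r<p$. Its weight $a_\alpha(k)$ equals $a_{ij}(k)$ if $k\equiv r \pmod p$, and zero otherwise. It is persistent if $\sum_ka_\alpha(k)=\infty$. Set
\[
\rho_\alpha(v)=[v_{ij}'\Mb(r)v_{ij}]^{1/2},\qquad
\cV=\{v\in\cD:\ \rho_\alpha(v)=0\mbox{ for every persistent }\alpha\}.
\]
\end{definition}

The condition $\cV=\{0\}$ is a rank test that involves the graph only through the finite list of persistent labels. For a non-resonant agent, it holds if and only if the edges with $\sum_ka_{ij}(k)=\infty$ form a connected graph when directions are ignored.

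\section{Neutrally Stable MAS}

In this section (A) and (L) hold, and all eigenvalues of $A$ are semi-simple. We use the gain of \cite[Lemma 2]{zcg},
\begin{equation}\label{F}
F=B'XA,\qquad X=A'XA>0,\qquad B'XB\leq I.
\end{equation}
Then $W=X^{1/2}$ satisfies (\ref{core}) and $F=F_0W$. Thus (\ref{mas}) is equivalent to (\ref{w}) through $w_i(k)=U^{-k}Wx_i(k)$. The next two lemmas concern only (\ref{w}), so they also apply to the core of any agent satisfying (A).

\begin{lem}\label{lem1}
Along (\ref{w}), let $d(k)=\sum_{i,j}a_{ij}(k)\|C(k)w_{ij}(k)\|^2$. Then
\begin{equation}\label{diss}
\|w(k+1)\|^2\leq\|w(k)\|^2-\mu(1-\mu)d(k),\qquad \|w(k+1)-w(k)\|^2\leq d(k).
\end{equation}
Moreover, for every fixed vector $v$,
\begin{equation}\label{fej}
\|w(k+1)-v\|\leq\|w(k)-v\|+\sum_{i,j}a_{ij}(k)\|C(k)v_{ij}\|.
\end{equation}
\end{lem}

Proof: Let $y=(I\otimes C)w$. The increment of $w$ is $\Delta=-\mu(I\otimes C')(\cL\otimes I)y$. By (\ref{edge}), $2w'\Delta=-\mu d$. By $\|C\|\leq1$ and (L), $\|\Delta\|^2\leq\mu^2y'(\cL'\cL\otimes I)y\leq\mu^2d$. This proves (\ref{diss}), and shows that $\|R(k)\|\leq1$. Inequality (\ref{fej}) follows from $Rw-v=R(w-v)-\mu(\cL\otimes M)v$. \pfbox

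\vspace{2mm}

Without uniformity, one edge may be used arbitrarily often before another is used once. A window containing all persistent edges then has unbounded total weight, and the usual gramian estimate gives no fixed contraction. We therefore divide time so that, in each stage, only labels that have already been dealt with can have large weight.

Suppose that there are $\ell\geq1$ persistent labels, and fix $K\geq1$. Let $k_0$ be so large that every other label has total weight at most one on $[k_0,\infty)$. The \emph{$K$-round} starting at $k_0$ consists of times $k_0<\cdots<k_\ell$ and labels $\alpha_1,\ldots,\alpha_\ell$, defined recursively. The time $k_s$ is the first one at which some persistent label outside $\{\alpha_1,\ldots,\alpha_{s-1}\}$ has weight at least $K$ on the stage $I_s=[k_{s-1},k_s)$. The label $\alpha_s$ is the lexicographically first such label. Put
\[
K_s=\sum_{k\in I_s}a_{\alpha_s}(k)\geq K,\qquad
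\phi_s(\zeta)=\frac1{K_s}\sum_{k\in I_s}a_{\alpha_s}(k)\zeta^k .
\]
These objects depend on the agent only through $p$. The round is \emph{good} if $|\phi_s(\zeta)|\leq1/(2n)$ for every $s$ and every ratio $\zeta$ that is not a root of unity.

\begin{lem}\label{lem2}
There is a constant $c_*$, depending only on $U$, $B_0$, $N$ and $K$, such that on every good $K$-round each solution of (\ref{w}) in $\cD$ satisfies
\[
\dist(w(k_\ell),\cV)\leq c_*\delta,\qquad \delta^2:=\sum_{k=k_0}^{k_\ell-1}d(k).
\]
\end{lem}

Proof: Let $\alpha_s=(i,j,r)$, and average $\|C(k)z\|^2$ over $I_s$ with weights $a_{\alpha_s}(k)/K_s$. By (\ref{rec}), the coefficient of each cross term $y_{\tilde\beta}^*y_\beta$ is $\zeta^{-r}\phi_s(\zeta)$ for a ratio $\zeta$ that is not a root of unity. Hence
\begin{equation}\label{stage}
\frac1{K_s}\sum_{k\in I_s}a_{\alpha_s}(k)\|C(k)z\|^2
\geq\sum_\beta\|y_\beta\|^2-\frac1{2n}\Big(\sum_\beta\|y_\beta\|\Big)^2
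\geq\frac12z'\Mb(r)z .
\end{equation}

Let $\cV_s$ be the common kernel in $\cD$ of $\rho_{\alpha_1},\ldots,\rho_{\alpha_s}$, so that $\cV_0=\cD$ and $\cV_\ell=\cV$. We prove by induction that $\dist(w(k_s),\cV_s)\leq c_s\delta$, starting from $c_0=0$. Take $v\in\cV_{s-1}$ with $\|w(k_{s-1})-v\|\leq c_{s-1}\delta$, and let $\eta(k)=\|w(k)-v\|$. Since $M\leq n\Mb$, the labels $\alpha_1,\ldots,\alpha_{s-1}$ contribute nothing to the sum in (\ref{fej}). Writing $\sum^\circ$ for a sum over all remaining labels $\alpha=(i,j,r)$, we obtain
\[
\eta(k+1)\leq\Big[1+2{\sum}^\circ a_\alpha(k)\Big]\eta(k)+{\sum}^\circ a_\alpha(k)\|C(k)w_{ij}(k)\| .
\]
By the choice of $k_s$ and $k_0$, each remaining label has weight at most $K+1$ on $I_s$. Their total weight is thus at most $\Lambda=pN^2(K+1)$, however long the stage is. The Gronwall and Cauchy--Schwarz inequalities give
\[
\eta(k)\leq b_s\delta\quad(k_{s-1}\leq k\leq k_s),\qquad b_s=e^{2\Lambda}(c_{s-1}+\sqrt\Lambda).
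\]
Now apply (\ref{stage}) to $z=v_{ij}$, where $(i,j)$ is the edge of $\alpha_s$. Since $\|C(k)v_{ij}\|\leq\|C(k)w_{ij}(k)\|+2\eta(k)$ and $K_s\geq1$, Minkowski's inequality yields
\[
\rho_{\alpha_s}(v)\leq\sqrt2\,(1+2b_s)\delta .
\]
On $\cV_{s-1}$ the seminorm $\rho_{\alpha_s}$ has kernel $\cV_s$, so $\dist(v,\cV_s)\leq c\rho_{\alpha_s}(v)$. One constant $c$ serves for all the finitely many lists of labels. The induction closes with $c_s=b_s+\sqrt2\,c(1+2b_s)$. \pfbox

\vspace{2mm}

We can now state the main result.

\begin{theorem}\label{th1}
For every time-varying graph satisfying Assumption (L), there is a subset $\cZ$ of the unit circle, of Lebesgue measure zero and containing no root of unity, with the following property. Let $(A,B)$ be any neutrally stable agent, of any dimension, that satisfies Assumption (A) and has no ratio in $\cZ$. Let $F$ be given by (\ref{F}). Then:
\begin{enumerate}
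\item[(a)] For every solution there are vectors $\xi_i$ such that $x_i(k)-A^k\xi_i\to0$, and $\Mb(r)W(\xi_i-\xi_j)=0$ for every persistent label $(i,j,r)$.
\item[(b)] The MAS reaches consensus if and only if $\cV=\{0\}$. For a non-resonant agent, it does so if and only if the edges with $\sum_ka_{ij}(k)=\infty$ form a connected graph.
\end{enumerate}
The necessity in (b) holds without the restriction on the ratios.
\end{theorem}

Proof: We first construct $\cZ$. If no edge has infinite total weight, take $\cZ=\emptyset$. Otherwise, for each $p\geq1$ and each $K\in\{1,2,4,\ldots\}$, fix an infinite sequence of consecutive $K$-rounds. Let $f_j=\sum_s|\phi_s|^2$ for the $j$th round. With normalized measure on the circle, Parseval's identity and $a_{\alpha_s}\leq1$ give
\[
\int|\phi_s|^2=K_s^{-2}\sum_{k\in I_s}a_{\alpha_s}(k)^2\leq\frac1K .
\]
Hence $0\leq f_j\leq pN^2$ and $\int f_j\leq pN^2/K$. A subsequence converges weakly in $L^2$ to a function $f^{p,K}\geq0$ with $\int f^{p,K}\leq pN^2/K$. By Mazur's lemma, there are finite convex combinations $g_l^{p,K}$ of $\{f_j:j\geq l\}$ that converge to $f^{p,K}$ in $L^2$. Passing to a subsequence, we may assume that they converge almost everywhere. Also $\sum_Kf^{p,K}$ is integrable. Thus, for almost every $\zeta$,
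\begin{equation}\label{ae}
\lim_{l\to\infty}g^{p,K}_l(\zeta)=f^{p,K}(\zeta)\ \ \forall p,K,\qquad
\lim_{K\to\infty}f^{p,K}(\zeta)=0\ \ \forall p.
\end{equation}
Let $\cZ$ consist of the points, other than roots of unity, at which (\ref{ae}) fails. It depends only on the graph.

Now take an agent as in the statement, with its value of $p$. Let $\Sigma$ be the finite set of its ratios that are not roots of unity. By (\ref{ae}), we can fix $K$ such that $\sum_{\zeta\in\Sigma}g_l^{p,K}(\zeta)<1/(4n^2)$ for all large $l$. For each such $l$, some $j\geq l$ satisfies $\sum_{\zeta\in\Sigma}f_j(\zeta)<1/(4n^2)$. Hence infinitely many $K$-rounds are good.

The average of the $w_i$ is constant, so it suffices to consider solutions in $\cD$. By (\ref{diss}), $\sum_kd(k)<\infty$. Lemma \ref{lem2} then gives $\liminf_k\dist(w(k),\cV)=0$. This also holds if there is no persistent label, since then $\cV=\cD$. Let $\omega(k)$ be the total weight of the non-persistent labels on $[k,\infty)$, which tends to zero. For $v\in\cV$, inequality (\ref{fej}) gives
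\begin{equation}\label{tail}
\|w(l)-v\|\leq\|w(k)-v\|+2\omega(k)\|v\|\qquad\forall\, l\geq k.
\end{equation}
Take for $v$ the orthogonal projection of $w(k)$ onto $\cV$, along times $k$ at which the distance tends to zero. These projections are bounded, so (\ref{tail}) shows that $w$ is a Cauchy sequence with limit $w^\infty\in\cV$. This proves (a) with $\xi_i=W^{-1}w_i^\infty$, and the sufficiency in (b).

Conversely, let $v\in\cV$ be a unit vector, and choose $k$ with $\omega(k)\leq1/4$. By (\ref{tail}), which does not involve $\cZ$, the solution with $w(k)=v$ satisfies $\|w(l)\|\geq1/2$ for all $l\geq k$. \pfbox

\begin{remark}\label{rem1}
If all ratios are roots of unity, every round is good, and Theorem \ref{th1} applies to every graph satisfying (L). In general, for a given graph, the ratios avoid $\cZ$ for almost every choice of the angles of the distinct non-real eigenvalue pairs. Almost every such choice is also non-resonant, unless both $1$ and $-1$ are eigenvalues.
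\end{remark}

\noindent{\bf Example 1}\ Let $N=2$, $a_{12}=a_{21}=a(k)\in[0,1]$, $\mu=1/2$ and $X=I$. Then $z=w_1-w_2$ obeys $z(k+1)=[I-a(k)M(k)]z(k)$.

Take $A=B=1$. If $a(k)=2^{-k-1}$, the gramian of \cite{zcg} is positive on every window, but consensus fails because $\prod_k[1-a(k)]>0$. If $a(k)=1/2$ at the powers of two and $a(k)=0$ otherwise, consensus holds although that gramian vanishes on arbitrarily long windows. So weak uniform observability is neither sufficient nor necessary. Theorem \ref{th1} decides both cases.

Next let $A$ be a planar rotation by an irrational multiple of $\pi$, and let $B$ be a unit vector. The agent is non-resonant, and $M(k)$ projects onto the line through $A^{-k-1}B$. By density, there are times $t_1<t_2<\cdots$ at which this line has an angle $\psi_j$, modulo $\pi$, with $|\psi_j-\sum_{l\leq j}1/l|\leq1/(10j)$. Let $a(k)=1$ at these times and $a(k)=0$ otherwise. Each interaction after the first multiplies $\|z\|$ by $\cos(\psi_{j+1}-\psi_j)$. Since $|\psi_{j+1}-\psi_j|\leq1.2/j$, the product of these factors is positive. This is the familiar Zeno effect of slowly turning projections \cite{av}. The edge is persistent and consensus fails, so $\cZ$ cannot be omitted from Theorem \ref{th1}.

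\vspace{2mm}
\noindent{\bf Example 2}\ In \cite[Example 1]{zcg}, $A$ is a rotation by $\pi/4$, $m=1$ and $N=4$. Here $p=4$, and $\Mb(0),\ldots,\Mb(3)$ project onto four different lines. The graph of period four in that example imposes four scalar constraints on the six-dimensional space $\cD$, so consensus fails. On the other hand, consensus holds for every graph satisfying (L) in which each edge of a spanning tree has infinite weight in two residue classes modulo four, however sparse the interactions are.

\section{Neutrally Unstable MAS}

We now allow arbitrary Jordan blocks and study exponential consensus under (A) and (L). Define two quadratic forms on $\cD$:
\[
O(k,T)=\sum_{l=k}^{k+T-1}[\cL(l)+\cL(l)']\otimes M(l),\qquad
\Ob(k,T)=\sum_{l=k}^{k+T-1}[\cL(l)+\cL(l)']\otimes\Mb(l).
\]

\begin{definition}
The gramian $O$ is uniformly positive if $O(k,T)\geq\eps_{\rm o}I$ for some $T$, some $\eps_{\rm o}>0$ and all $k$. The same term is used for $\Ob$. The graph is uniformly connected if $\sum_{l=k}^{k+T-1}[\widehat\cL(l)+\widehat\cL(l)']$ is uniformly positive in this sense.
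\end{definition}

Both gramians involve only the core. Our first lemma is the classical persistent excitation estimate.

\begin{lem}\label{lem3}
If $O(k,T)\geq\eps_{\rm o}I$, then $\|\Psi(k+T,k)\|^2\leq1-\mu(1-\mu)\eps_{\rm o}/(1+2T)^2$.
\end{lem}

Proof: Let $\delta^2=\sum_{l=k}^{k+T-1}d(l)$. By (\ref{diss}), $\|w(l)-w(k)\|\leq\sqrt T\delta$ on the window. Each summand of $O$ has norm at most four, so Minkowski's inequality gives $\sqrt{\eps_{\rm o}}\|w(k)\|\leq\delta+2T\delta$. Now sum the first inequality of (\ref{diss}). \pfbox

\begin{lem}\label{lem4}
$O$ is uniformly positive if and only if $\Ob$ is.
\end{lem}

Proof: One direction follows from $O\leq n\Ob$. For the other we use a special case of Schmidt's theorem \cite{sch}. There is an integer $Z$, depending only on $n$, such that a sum $\sum_\beta\gamma_\beta\sigma_\beta^t$ of at most $n$ terms vanishes for at most $Z$ integers $t$, provided that the $\gamma_\beta\in\C$ are not all zero, the $\sigma_\beta$ are nonzero, and no $\sigma_\beta/\sigma_{\tilde\beta}$ with $\beta\neq\tilde\beta$ is a root of unity.

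By joining windows, choose $T=pt_0$ with $t_0>Z$ and $\Ob(k,T)\geq(2NpZ+1)I$ for all $k$. Consider the $(Z+1)$th smallest of the numbers $\|\sum_\beta\sigma_\beta^ty_\beta\|^2$, $0\leq t<t_0$. It is a continuous positive function on the sphere $\sum_\beta\|y_\beta\|^2=1$, $y_\beta\in\C^m$, so it has a positive minimum $\delta_0$. Apply this to (\ref{rec}) for $r=k,\ldots,k+p-1$. For each $z$, the inequality $z'M(l)z\geq\delta_0z'\Mb(l)z$ then holds for all but at most $pZ$ times $l\in[k,k+T)$. For $v\in\cD$ we have $\sum_{i,j}\|v_{ij}\|^2=2N\|v\|^2$. Using (\ref{edge}), $a_{ij}\leq1$ and $\Mb\leq I$, we conclude that
\[
v'O(k,T)v\geq\delta_0\Big[v'\Ob(k,T)v-pZ\sum_{i,j}\|v_{ij}\|^2\Big]\geq\delta_0\|v\|^2 .
\]
\pfbox

\vspace{2mm}

We next construct the gain. Choose a basis of row vectors made of left Jordan chains $z,zJ,\ldots,zJ^{r-1}$, where $J=A/\lambda-I$ and $zJ^r=0$. Take the chains real for real $\lambda$, and in conjugate pairs otherwise. For $0<\eps\leq1$, replace each chain by the rows
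\[
z_j=\eps^{r-j}z(J+\eps I)^{j-1},\qquad j=1,\ldots,r.
\]
Replace each conjugate pair of rows by $\sqrt2$ times its real and imaginary parts, which is a unitary operation. Stack all rows in a real matrix $S_\eps$, placing those with $j=r$ last. The last rows form a matrix $W_\eps$ that is polynomial in $\eps$. After a common scaling of the chains, $W_0$ satisfies (\ref{core}). From now on $W=W_0$, and
\begin{equation}\label{Fe}
F_\eps=F_0W_\eps,\qquad 0<\eps\leq1 .
\end{equation}

\begin{lem}\label{lem5}
There are an orthogonal matrix $U_1$, a matrix $E$ and a number $\kappa>0$, all independent of $\eps$, such that
\[
S_\eps AS_\eps^{-1}=\diag(U_1,U)(I+\eps E),\qquad
S_\eps B=\begin{bmatrix}0\\B_0\end{bmatrix}+{\cal O}(\eps).
\]
The leading block $E_{11}$ commutes with $U_1$ and satisfies $E_{11}+E_{11}'\leq-2\kappa I$. Moreover, $\|S_\eps^{-1}\|\leq c\eps^{1-n}$, and $S_{\eps/2}S_\eps^{-1}$ does not depend on $\eps$.
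\end{lem}

Proof: We have $z_jA=\lambda(z_j+z_jJ)$, and $z_jJ=\eps(z_{j+1}-z_j)$ for $j<r$. Expanding $z[(J+\eps I)-\eps I]^r=0$ gives
\[
z_rJ=-\eps z_r-\eps\sum_{l=0}^{r-1}\binom rl(-1)^{r-l}z_{l+1}.
\]
This proves the first identity. On each complex chain, $U_1$ is $\lambda I$ and $E_{11}$ is $-I$ plus a nilpotent shift, whose Hermitian part is negative definite. The second identity follows from $z_j={\cal O}(\eps)$ for $j<r$ and $z_r=zJ^{r-1}+{\cal O}(\eps)$. Finally, $z_j=\sum_l\binom{j-1}{l}\eps^{r-1-l}zJ^l$. Thus $S_\eps$ is a diagonal matrix with entries $\eps^{r-1-l}$, multiplied on both sides by constant invertible matrices. \pfbox

\vspace{2mm}

If $A$ is semi-simple, the leading block is absent and we set $\kappa=1$. The next lemma transfers a contraction of the core to the whole agent. It does not use (L). For real square matrices $H(k)$ with $\|H(k)\|\leq2$, let $\Psi_H$ and $\Phi_\eps$ be the transition matrices generated by
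\[
I-H(k)\otimes M(k)\qquad\mbox{and}\qquad
I\otimes S_\eps AS_\eps^{-1}-H(k)\otimes S_\eps BF_\eps S_\eps^{-1},
\]
respectively. For $H=\mu\widehat\cL$, the second is (\ref{red}) in new coordinates, and under (L) the first represents $\Psi$ in an orthonormal basis.

\begin{lem}\label{lem6}
There is a constant $c_A$, depending only on the agent, such that
\begin{equation}\label{one}
\|\Phi_\eps(k+1,k)\|\leq\max\{1,\|\Psi_H(k+1,k)\|\}+c_A\eps .
\end{equation}
For $0<q<1$ and $\Gamma\geq1$, there is $h\in(0,1]$, depending only on $q$, $\Gamma$ and the agent, with the following property. If $\|\Psi_H(k+T,k)\|\leq q$, if $\|\Psi_H(l_2,l_1)\|\leq\Gamma$ for $k\leq l_1\leq l_2\leq k+T$, and if $\eps T\leq h$, then
\[
\|\Phi_\eps(k+T,k)\|\leq e^{-\kappa\eps T/2}.
\]
\end{lem}

Proof: Group the leading coordinates of all blocks first. Since $F_\eps S_\eps^{-1}=[\,0\ \ F_0\,]$, Lemma \ref{lem5} gives $\Phi_\eps(l+1,l)=D(l)+\eps G(l)$, where
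\[
D(l)=\diag\big(I\otimes U_1,\ I\otimes U-H(l)\otimes B_0F_0\big),\qquad
\|G(l)\|\leq c_A,\qquad G_{11}(l)=I\otimes U_1E_{11}.
\]
The second block of $D$ has transition matrix $(I\otimes U^{l_2})\Psi_H(l_2,l_1)(I\otimes U^{-l_1})$. This proves (\ref{one}).

Put $t=\eps T\leq1$ and expand the product over the window. The terms with $j$ factors $G$ have total norm at most $\Gamma(c_A\Gamma t)^j/j!$. The terms with $j\leq1$ have leading block $I\otimes(U_1)^T(I+tE_{11})$, where $T$ is a power. Hence the norms of the four blocks of $\Phi_\eps(k+T,k)$ are bounded by the entries of
\[
\begin{bmatrix}1-\kappa t+ct^2&ct\\ct&q+ct\end{bmatrix},
\]
with $c$ depending only on $\Gamma$ and the agent. The norm of $\Phi_\eps(k+T,k)$ is at most the largest eigenvalue of this matrix. As $q<1$, that eigenvalue is $1-\kappa t+{\cal O}(t^2)$, which is at most $e^{-\kappa t/2}$ for small $t$. \pfbox

\begin{theorem}\label{th2}
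Under Assumptions (A) and (L), the following are equivalent:
\begin{enumerate}
\item[(a)] $\Ob$, or equivalently $O$, is uniformly positive.
\item[(b)] The static gain $F_\eps$ achieves exponential consensus for all sufficiently small $\eps>0$.
\item[(c)] Some bounded sequence of gains $F(k)$ achieves exponential consensus.
\end{enumerate}
For a non-resonant agent, they hold if and only if the graph is uniformly connected.
\end{theorem}

Proof: Assume (a). Lemmas \ref{lem3} and \ref{lem4} give $T$ and $q<1$ with $\|\Psi(k+T,k)\|\leq q$ for all $k$. Lemma \ref{lem6}, with $H=\mu\widehat\cL$ and $\Gamma=1$, proves (b) for $\eps\leq h/T$. Clearly (b) implies (c).

Assume (c), and fix $k$ and a unit vector $v\in\cD$. Put $w(l)=(I\otimes U^{-l}W)x(l)$, and choose $x(k)\in\cD$ with $w(k)=v$ and $\|x(k)\|\leq c$. By (\ref{core}),
\begin{equation}\label{dual}
v'w(l+1)=v'w(l)-\mu\big[(\cL(l)'\otimes C(l))v\big]'[I\otimes F(l)]x(l).
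\end{equation}
Exponential consensus gives $\sum_{l\geq k}\|x(l)\|^2\leq c$ and $\|w(k+T)\|\leq1/2$, with $c$ and $T$ independent of $k$ and $v$. Summing (\ref{dual}) and using $\cL\cL'\leq\cL+\cL'$, we get
\[
\frac14\leq c\sum_{l=k}^{k+T-1}\|(\cL(l)'\otimes C(l))v\|^2\leq c\,v'O(k,T)v .
\]
This is (a). The last assertion holds because $\Mb$ is constant and positive definite when $p=1$. \pfbox

\vspace{2mm}

A graph has \emph{dwell time} $\tau$ if it is constant on consecutive intervals of length at least $\tau$. In \cite{h2017}, $\tau$ is at least the controllability index of $(A,B)$. The exact requirement is as follows.

\begin{cor}\label{cor1}
Let (A) hold, and fix $N\geq2$ and $\tau\geq1$. Every uniformly connected graph that satisfies (L) and has dwell time $\tau$ admits a static gain achieving exponential consensus, if and only if $(A^p,[\,B\ \ AB\ \cdots\ A^{\tau-1}B\,])$ is reachable.
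\end{cor}

Proof: Since $A$ is invertible, the left eigenvectors of $A^p$ are the rows $z^*W$ with $0\neq z\in\operatorname{range}P_\beta$ for some $\beta$. Also $z^*WA^jB=z^*U^jB_0$, and $U$ maps each such range onto itself. By the PBH test, the reachability condition is equivalent to $\sum_{l=k}^{k+\tau-1}\Mb(l)>0$ for one, and then every, $k$.

Suppose that it holds. By periodicity these sums are at least $\gamma I$ for some $\gamma>0$. Assign to each time $l$ a run of $\tau$ consecutive instants that contains $l$ and on which the graph is constant. Each instant lies in the runs of at most $2\tau$ times $l$. Hence, on $\cD$,
\[
2\tau\,\Ob(k,T+2\tau)\geq\gamma\sum_{l=k+\tau}^{k+\tau+T-1}[\cL(l)+\cL(l)']\otimes I,
\]
and Theorem \ref{th2} applies.

If it fails, some real $z\neq0$ satisfies $\Mb(l)z=0$ for $0\leq l<\tau$. Use a fixed connected undirected graph with degrees at most one when $(l\bmod 2p\tau)<\tau$, and the empty graph otherwise. This graph is uniformly connected and has dwell time $\tau$. But every $\Ob(k,T)$ vanishes on $\mbox{vec}\{z,-z,0,\ldots,0\}$, so Theorem \ref{th2} excludes exponential consensus. \pfbox

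\vspace{2mm}

For a single input, the least dwell time is thus the largest number of distinct eigenvalues with a common $p$th power. The sizes of the Jordan blocks play no role.

The admissible range of $\eps$ in Theorem \ref{th2} depends on the graph. A decreasing schedule removes this dependence, at the cost of the exponential rate.

\begin{cor}\label{cor2}
Under (A), there is a bounded gain sequence $F(k)$, depending only on $(A,B)$, that achieves consensus whenever (L) holds and there are $q<1$ and times $t_1<t_2<\cdots$ with $t_{l+1}/t_l\to1$ and $\|\Psi(t_{l+1},t_l)\|\leq q$.
\end{cor}

Proof: Let $c_S=\|S_{\eps/2}S_\eps^{-1}\|$, and choose an integer $b\geq1$ with $2^nc_S\exp(-\kappa2^{b-1})\leq1$. Use the zero gain before time $2^b$. For $j\geq b$, use $F_{\eps_j}$ with $\eps_j=2^{b-j}$ on the epoch $[2^j,2^{j+1})$.

The windows $[t_l,t_{l+1})$ that meet this epoch have length $o(2^j)$. For large $j$, Lemma \ref{lem6} applies to those contained in it, and (\ref{one}) applies to the remaining $o(2^j)$ steps. The transition matrix over the epoch therefore has norm at most $\exp(-\kappa2^{b-1}+o(1))$. Changing from $\eps_j$ to $\eps_{j+1}$ costs a factor $c_S$, so the scaled state is multiplied in norm by at most $2^{-n}(1+o(1))$ per epoch. Within an epoch it grows by at most $\exp(c_A2^b)$. Since $\|S_{\eps_j}^{-1}\|\leq c2^{j(n-1)}$, it follows that $\widehat x(k)\to0$. \pfbox

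\begin{remark}
Corollary \ref{cor2} covers every graph satisfying the conditions of Theorem \ref{th2}. It also allows unbounded silent intervals. Indeed, if all ratios are roots of unity and $\cV=\{0\}$, then Lemma \ref{lem2} and (\ref{diss}) give $\|\Psi\|^2\leq c_*^2/[c_*^2+\mu(1-\mu)]$ on every $1$-round. It then suffices that the round starting at time $k$ has length $o(k)$.
\end{remark}

\noindent{\bf Example 3}\ In \cite[Example 2]{zcg}, $A$ is a Jordan block of size three at $1$, and $B=[\,-1\ \ 1\ \ {-1}\,]'$. The simulation there diverges when a periodic, uniformly connected graph is active only at every third instant. This agent is non-resonant, and (\ref{Fe}) reads $F_\eps=-[\,\eps^2\ \ 2\eps\ \ 1\,]$. By Theorem \ref{th2}, this gain achieves exponential consensus over the same graph for all small $\eps$. The same holds for any fixed number of silent instants between interactions, with a range of $\eps$ that depends on that number.

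\section{MAS over Random Graphs}

Let $\cL(k)=\cL(0)\circ\vartheta^k$, where $\vartheta$ is an ergodic measure-preserving map of a probability space and $\cL(0)$ is bounded. A number $\zeta$ is an eigenvalue of $\vartheta$ if $f\circ\vartheta=\zeta f$ for some nonzero $f\in L^2$. We call the MAS \emph{almost surely consensusable} if, for some deterministic static gain, the transition matrix of (\ref{red}) from time zero decays exponentially with probability one.

\begin{theorem}\label{th3}
Let Assumption (A) hold, and let the graph be as above.
\begin{enumerate}
\item[(a)] If (L) holds almost surely, the MAS is almost surely consensusable if and only if $\Pr\{O(0,T)>0\}>0$ for some $T$.
\item[(b)] Suppose that no ratio is an eigenvalue of $\vartheta$, and do not assume (L). Then the MAS is almost surely consensusable if and only if the graph of ${\mathbb E}\,\cL(0)$ has a directed spanning tree.
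\end{enumerate}
\end{theorem}

Proof: By the Furstenberg--Kesten theorem \cite{fk}, $k^{-1}\log\|\Phi_\eps(k,0)\|$ converges almost surely to $\inf_TT^{-1}{\mathbb E}\log\|\Phi_\eps(T,0)\|$. For sufficiency it is thus enough to make one of these expectations negative.

(a) By Lemma \ref{lem3}, there are $T_0$ and $q<1$ such that $\|\Psi(T_0,0)\|\leq q$ with positive probability. By ergodicity and $\|R(k)\|\leq1$, the probability that $\|\Psi(T,0)\|\leq q$ tends to one as $T\to\infty$. Take $\eps=h/T$ in Lemma \ref{lem6}, with $\Gamma=1$. Then $\log\|\Phi_\eps(T,0)\|$ is at most $-\kappa h/2$ on that event, and at most $c_Ah$ off it. Its mean is negative for large $T$.

If the condition fails, the kernels of $O(0,T)$ are almost surely nontrivial and nested, so they share a unit vector $v$. Then $(\cL(l)'\otimes C(l))v=0$ for all $l$. By (\ref{dual}), $v'w(l)$ is constant for every gain, which excludes consensus.

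(b) Given a spanning tree, all eigenvalues of ${\mathbb E}\,\widehat\cL(0)$ have positive real part \cite{rb}. By Lyapunov's theorem, there is a real invertible $Q$ such that the mean $\overline L$ of $L(k)=Q\widehat\cL(k)Q^{-1}$ satisfies $\overline L+\overline L'>0$. With $\Pi_\lambda$ the eigenprojections of $U$,
\[
M(k)=\sum_{\lambda,\tilde\lambda}(\lambda/\tilde\lambda)^k\,\Pi_{\tilde\lambda}M(0)\Pi_\lambda .
\]
The set of ratios is closed under inversion, so for each ratio $\zeta$ the isometry $f\mapsto\zeta f\circ\vartheta$ has no nonzero fixed vector. The mean ergodic theorem gives, in $L^2$,
\[
Y_T:=\frac1T\sum_{k=0}^{T-1}L(k)\otimes M(k)\ \longrightarrow\ Y:=\overline L\otimes\sum_\lambda\Pi_\lambda M(0)\Pi_\lambda .
\]
The last sum is positive definite by the PBH test. Hence $Y+Y'\geq4\gamma I$ for some $\gamma>0$.

Let $b$ bound $\|L(k)\|$, and set $H(k)=(t/T)L(k)$ with $0<bt\leq2$. This corresponds to the gain $F=tF_\eps/(\mu T)$. On $[0,T]$ the transition matrices $\Psi_H$ are bounded by $\Gamma=e^{bt}$, and
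\[
\|\Psi_H(T,0)\|\leq\|I-tY_T\|+e^{bt}-1-bt .
\]
Fix $t<1/\gamma$, independently of $T$, so small that the right side is at most $q=1-\gamma t$ whenever $\|Y_T-Y\|\leq\gamma/2$. The probability of this event tends to one. With $\eps=h/T$, Lemma \ref{lem6} bounds $\log\|\Phi_\eps(T,0)\|$ by $-\kappa h/2$ on the event, and by $bt+c_Ah$ off it. The mean is again negative for large $T$.

Without a spanning tree, there are two disjoint nonempty groups of agents that almost surely never receive information from outside. Start one group at zero and the other at a common state $\xi\neq0$. Their difference $A^k\xi$ does not tend to zero. \pfbox

\begin{remark}
A mixing process has no eigenvalue other than $1$. So part (b) applies to every agent satisfying (A) over bounded i.i.d.\ digraphs, and over digraphs driven by a stationary, irreducible, aperiodic finite Markov chain. By randomizing the phase, it also applies to any digraph of period $T$, provided that distinct eigenvalues of $A$ have distinct $T$th powers.
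\end{remark}

\section{Conclusion}

Under Assumptions (A) and (L), consensus of neutrally stable agents with the standard gain is decided by the persistent labels, provided that the eigenvalue ratios avoid a null set determined by the graph. For arbitrary Jordan blocks, exponential consensus by a static gain is achievable exactly when the gramian of the core is uniformly positive, and a dwell time can be needed only if some ratio is a root of unity. For bounded stationary ergodic graphs that do not resonate with the agents, Assumption (L) can be dropped. We have not obtained exact criteria for asymptotic consensus when a ratio lies in the exceptional set or when $A$ has nontrivial Jordan blocks, nor for general deterministic unbalanced graphs.

\end{document}
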